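\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ebias}{\varepsilon_{\mathrm{bias}}}
\newcommand{\eema}{\varepsilon_{\mathrm{ema},T}}

\title{Convergence of Distributionally Robust Mixture-of-Experts Training without Dual Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust Mixture-of-Experts Training (DRMoET) couples stochastic gradient descent with a softmax update of per-layer expert weights. Teng, Li and Wen proved that it approaches stationarity of a regularized robust objective at rate $\widetilde{\mathcal O}(T^{-1/2})$, up to gradient bias and loss-estimation error. Their proof follows the moving dual maximizer by a contraction argument. We replace that argument with one inequality: up to estimation error, the objective gained in a softmax step bounds the squared distance from the current weights to any better weights. The inequality follows from Pinsker's inequality in a few lines, and the gains telescope. No fixed-point characterization, softmax Jacobian, stability of the maximizer, or tracking recursion is needed. We recover the theorem under its original assumptions, with explicit constants, and remove the factor $E^2$ from its estimation-error term, where $E$ is the number of experts per layer.
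\end{abstract}

\section{Introduction}

Sparse Mixture-of-Experts (MoE) models process each token with a few experts, so their accuracy depends on every expert that the router may choose. DRMoET \citep{teng2026} addresses this by keeping a distribution over the experts of each layer and moving weight toward those with high loss. Its convergence guarantee, Theorem~4.1 of that paper, bounds the expected squared gradient of a regularized worst-expert objective.

The difficulty in proving this guarantee is that the gradient of the objective is determined by the \emph{optimal} expert weights, whereas training uses the \emph{current} ones. The current weights receive one update per iteration, computed from an exponential moving average (EMA) of noisy losses. Meanwhile the optimal weights move with the model.

The original proof tracks this movement. It identifies the maximizer with a fixed point of the softmax map, shows that the map is a contraction, and deduces that the maximizer is Lipschitz in the model parameters. It then unrolls, squares and sums a recursion for the distance to the maximizer.

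In this work, we charge the distance directly to the \emph{progress} of the dual step. If some better weights are far away, one softmax step raises the objective substantially (Lemma~\ref{lem:ascent}). Each such rise consumes part of a nonnegative dual gap, which a primal step can replenish only in proportion to its length. The total gradient error is therefore bounded by a telescoping sum, and maximizers at different iterations are never compared.

\section{Related work}

We first place the existing proof within minimax optimization, and then identify the sources of the techniques used here.

\textbf{Descent--ascent analysis.}
The closest work is \citet{teng2026}, which contains the only earlier proof of the theorem that we know. Its tracking argument has the same structure as the analysis of two-timescale gradient descent ascent by \citet{lin2020}. We keep its last step, the standard descent inequality for stochastic gradients with a randomly selected output \citep{ghadimi2013}. Using the dual gap as a potential is an idea we take from \citet{yang2020,yang2022}. The analysis of \citet{yang2022} assumes unconstrained Euclidean steps, jointly Lipschitz gradients and unbiased estimates. Here the dual step is a softmax, the entropy has unbounded gradient on the simplex, and the EMA is biased. \citet{kim2021} measure the drift of an online problem through function values, as we do.

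\textbf{Surrogate maximization.}
Linearizing the convex part of an objective and maximizing the result is the concave--convex procedure \citep{yuille2003}. For a quadratic plus an entropy it produces a softmax step, as in mean-field inference \citep{lehuu2021}. Testing a surrogate on the segment between the iterate and an optimum is a device of \citet{nesterov2013}, which \citet[Proposition~2.2]{mairal2013} applies to general first-order surrogates. Our lemma adapts this device to the $\ell_1$ norm and to inexact losses. Our contribution is to show that this one estimate can replace the whole dual analysis of DRMoET. We use no theorem from the works above.

\section{Preliminaries}

This section recalls the objective and the iteration, in the notation of \citet{teng2026}.

\subsection{The Regularized Robust Objective}

A model with parameters $\theta\in\mathbb R^n$ has $L$ MoE layers of $E$ experts each. Layer $l$ has a vector of expert risks $R_l(\theta)\in\mathbb R^E$ and a weight vector $\mu_l$ in the probability simplex $\Delta_E$. With $H(x)=-\sum_i x_i\log x_i$ and $\Omega(x)=H(x)+\frac12\|x\|_2^2$, set
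\[
F(\theta,\mu)=\sum_{l=1}^L\langle R_l(\theta),\mu_l\rangle,
\qquad
F_\eta(\theta,\mu)=F(\theta,\mu)+\frac1\eta\sum_{l=1}^L\Omega(\mu_l),
\qquad
\Phi_\eta(\theta)=\max_{\mu\in(\Delta_E)^L}F_\eta(\theta,\mu).
\]
The maximum is attained by compactness. The \emph{dual gap} is
\[
D(\theta,\mu)=\Phi_\eta(\theta)-F_\eta(\theta,\mu)\ge0 .
\]

\subsection{Primal--Dual Updates}

At iteration $t$, DRMoET attributes minibatch losses $\ell_l^{(t)}\in\mathbb R^E$ to the experts and forms the EMA $\hat\ell_l^{(t)}=\beta\hat\ell_l^{(t-1)}+(1-\beta)\ell_l^{(t)}$, where $\beta\in(0,1)$. It also computes an estimate $g^{(t)}$ of $\nabla_\theta F(\theta^{(t)},\mu^{(t)})$. Starting from a fixed $\theta^{(1)}$ and any $\mu^{(1)}\in(\Delta_E)^L$, it updates
\begin{equation}\label{eq:updates}
\theta^{(t+1)}=\theta^{(t)}-\gamma_t g^{(t)},
\qquad
\mu_l^{(t+1)}=\softmax\bigl(\mu_l^{(t)}+\eta\hat\ell_l^{(t)}\bigr).
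\end{equation}
Routing and loss attribution enter the analysis only through the standing assumptions of \citet{teng2026}, which are restated in Appendix~\ref{app:assumptions}.

\section{Method}

We view the dual update as the maximization of a lower bound on the objective, and ask how much one such maximization must gain.

\subsection{Charging Gradient Error to Dual Progress}

\textbf{A lower bound maximized by softmax.}
Fix a layer with risks $r$ and current weights $u$. Its contribution to $\eta F_\eta$ is $f(x)=\eta\langle r,x\rangle+\Omega(x)$. Subtracting $\frac12\|x-u\|_2^2$ cancels the quadratic part of $\Omega$ and leaves entropy plus an affine function. This lower bound agrees with $f$ at $u$ and is maximized at $\softmax(u+\eta r)$.

\textbf{One test point.}
Let $v$ be at least as good as $u$, and let $d=\|u-v\|_1$. We evaluate the lower bound a quarter of the way from $u$ to $v$. The curvature of the entropy contributes at least $3d^2/32$, while the subtracted quadratic costs at most $2d^2/32$. An exact step therefore gains at least $d^2/32$. When $v$ is optimal, $d$ is the distance that controls the error in the primal gradient.

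\subsection{Convergence Guarantees}

\begin{theorem}[Stationarity of regularized DRMoET]\label{thm:main}
Assume \ref{as:smooth}--\ref{as:steps}. For $T\ge1$, draw $\tau\in\{1,\dots,T\}$ independently of the iterates, with $\Pr(\tau=t)$ proportional to $\gamma_t=\gamma_0/\sqrt t$. Then
\begin{equation}\label{eq:main}
\Ex\|\nabla\Phi_\eta(\theta^{(\tau)})\|_2^2
\le
\frac{C_0+C_1(1+\log T)}{\sqrt T}
+2\ebias^2+32L_{\theta\mu}^2L^2\eta^2\eema^2,
\end{equation}
where, with $K=64\eta LL_{\theta\mu}^2$,
\[
C_0=\frac{2(\Phi_\eta(\theta^{(1)})-\Phi_{\eta,\inf})}{\gamma_0}+K\,\Ex D(\theta^{(1)},\mu^{(1)}),
\qquad
C_1=\gamma_0\bigl(L_\Phi M^2+2KLL_RM\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:analysis}. Since $E\ge1$, inequality~\eqref{eq:main} implies the bound
\[
\widetilde{\mathcal O}(T^{-1/2})+\mathcal O\bigl(\ebias^2+L_{\theta\mu}^2L^2E^2\eta^2\eema^2\bigr)
\]
of \citet[Theorem~4.1]{teng2026}. If $\ebias=0$ and $\eema\to0$, the left side of~\eqref{eq:main} tends to zero. In the population-loss setting it does so at rate $\widetilde{\mathcal O}(T^{-1/2})$. This is immediate when $\hat\ell_l^{(t)}=R_l(\theta^{(t)})$, and Appendix~\ref{app:variants} verifies it when the population losses are passed through the EMA.

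\section{Discussion}

\paragraph{One inequality replaces dual tracking.}
Table~\ref{tab:compare} compares the two proofs. Ours uses only that a maximizer exists at each iteration. It does not need that maximizer to be unique, interior, a fixed point, or continuous in $\theta$. The factor $E^2$ disappears because Pinsker's inequality is stated in $\ell_1$, the norm in which the gradient is assumed to depend on the weights.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.2\linewidth}p{0.42\linewidth}p{0.3\linewidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{teng2026}} & \textbf{This paper}\\
\midrule
Dual update & Fixed-point description of the maximizer; contraction from the softmax Jacobian & Pinsker's inequality at one test point\\[3pt]
Movement of $\theta$ & Lipschitz continuity of the maximizer & A maximum of Lipschitz functions is Lipschitz\\[3pt]
Summation & Unroll a recursion, square it, and sum a weighted convolution & Telescope\\
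\bottomrule
\end{tabular}
\caption{\textbf{The two analyses.} Both end with the same descent inequality.}
\label{tab:compare}
\end{table}

\paragraph{Limitations.}
Like the original theorem, ours concerns plain stochastic gradient steps and a smooth relaxation of the router. For arbitrary loss estimates, the rate given by either bound depends on how fast $\eema$ decays. Our argument charges the movement of $\theta$ to $\sum_t\gamma_t^2$, where tracking charges it to $\sum_t\gamma_t^3$. This enlarges the coefficient of $\log T/\sqrt T$ but leaves the rate unchanged, since the descent inequality already contributes $\sum_t\gamma_t^2$.

\section*{Conclusion}

The convergence of DRMoET follows from a property of a single softmax step: its gain in objective pays for the gradient error caused by the current weights. Summing this property gives the original guarantee, with no explicit dependence on the number of experts in the EMA term.

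\begin{thebibliography}{99}

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Ghadimi and Lan(2013)]{ghadimi2013}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Kim et~al.(2021)]{kim2021}
S.~Kim, L.~Madden, and E.~Dall'Anese.
Online stochastic gradient methods under sub-Weibull noise and the Polyak--{\L}ojasiewicz condition.
arXiv:2108.03285, 2021.

\bibitem[L\^e-Huu and Alahari(2021)]{lehuu2021}
{\DJ}.~K. L\^e-Huu and K.~Alahari.
Regularized Frank--Wolfe for dense CRFs: Generalizing mean field and beyond.
In \emph{NeurIPS}, 2021. arXiv:2110.14759.

\bibitem[Lin et~al.(2020)]{lin2020}
T.~Lin, C.~Jin, and M.~I. Jordan.
On gradient descent ascent for nonconvex-concave minimax problems.
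In \emph{ICML}, 2020. arXiv:1906.00331.

\bibitem[Mairal(2013)]{mairal2013}
J.~Mairal.
Optimization with first-order surrogate functions.
In \emph{ICML}, 2013. arXiv:1305.3120.

\bibitem[Nesterov(2013)]{nesterov2013}
Y.~Nesterov.
Gradient methods for minimizing composite functions.
\emph{Mathematical Programming}, 140(1):125--161, 2013.

\bibitem[Teng et~al.(2026)]{teng2026}
X.~Teng, M.~Li, and H.~Wen.
Distributionally robust Mixture-of-Experts training.
arXiv:2610.07207, 2026.

\bibitem[Yang et~al.(2020)]{yang2020}
J.~Yang, N.~Kiyavash, and N.~He.
Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems.
In \emph{NeurIPS}, 2020.

\bibitem[Yang et~al.(2022)]{yang2022}
J.~Yang, A.~Orvieto, A.~Lucchi, and N.~He.
Faster single-loop algorithms for minimax optimization without strong concavity.
In \emph{AISTATS}, 2022. arXiv:2112.05604.

\bibitem[Yuille and Rangarajan(2003)]{yuille2003}
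A.~L. Yuille and A.~Rangarajan.
The concave-convex procedure.
\emph{Neural Computation}, 15(4):915--936, 2003.

\end{thebibliography}

\appendix

\section{Analysis of DRMoET}\label{app:analysis}

Beyond elementary calculus, we use only Pinsker's inequality \citep[Lemma~11.6.1]{cover2006}: for $p,q\in\Delta_E$, with natural logarithms,
\[
\KL(p\|q)=\sum_i p_i\log\frac{p_i}{q_i}\ge\frac12\|p-q\|_1^2 .
\]

\subsection{Standing assumptions}\label{app:assumptions}

We keep the assumptions and numbering of \citet{teng2026}. The first is used only in Appendix~\ref{app:variants}.

\begin{enumerate}[label=(A\arabic*)]
\item\label{as:bounded} \textbf{Boundedness.}
All entries of $\ell_l^{(t)}$, $\hat\ell_l^{(t)}$ and $R_l(\theta^{(t)})$ lie in $[0,G]$.

\item\label{as:smooth} \textbf{Smoothness.}
The risks have Lipschitz gradients, $\nabla\Phi_\eta$ exists and is $L_\Phi$-Lipschitz, and $\Phi_\eta\ge\Phi_{\eta,\inf}>-\infty$.

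\item\label{as:grad} \textbf{Gradient estimates.}
Writing $\Ex_t=\Ex[\,\cdot\mid\theta^{(t)},\mu^{(t)}]$,
\[
\|\Ex_t g^{(t)}-\nabla_\theta F(\theta^{(t)},\mu^{(t)})\|_2\le\ebias,
\qquad
\Ex_t\|g^{(t)}\|_2^2\le M^2 .
\]

\item\label{as:cross} \textbf{Dependence on the weights.}
For all $\theta,\mu,\nu$,
\[
\|\nabla_\theta F(\theta,\mu)-\nabla_\theta F(\theta,\nu)\|_2\le L_{\theta\mu}\sum_l\|\mu_l-\nu_l\|_1 .
\]

\item\label{as:lip} \textbf{Dependence on the parameters.}
$\|R_l(\theta)-R_l(\theta')\|_\infty\le L_R\|\theta-\theta'\|_2$ for all $l,\theta,\theta'$.

\item\label{as:ema} \textbf{Loss-estimation error.}
This error is measured by
\[
\xi_t=\max_l\|\hat\ell_l^{(t)}-R_l(\theta^{(t)})\|_\infty,
\qquad
\eema^2=\frac{\sum_{t\le T}\gamma_t\,\Ex\xi_t^2}{\sum_{t\le T}\gamma_t}.
\]

\item\label{as:steps} \textbf{Updates.}
The iterates follow~\eqref{eq:updates}, with $\gamma_t=\gamma_0/\sqrt t$ and a constant $\eta=\eta_0/\sqrt E>0$.
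\end{enumerate}

\subsection{The gain of one softmax step}

\begin{lemma}[Progress bounds distance]\label{lem:ascent}
Let $r,\hat r\in\mathbb R^E$ and $f(x)=\eta\langle r,x\rangle+\Omega(x)$. Let $u,v\in\Delta_E$ satisfy $f(v)\ge f(u)$, and put $u^+=\softmax(u+\eta\hat r)$. Then
\[
\|u-v\|_1^2\le32\bigl(f(u^+)-f(u)\bigr)+16\eta^2\|\hat r-r\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Put $d=\|u-v\|_1$, $\zeta=\eta\|\hat r-r\|_\infty$, $p=\frac34u+\frac14v$, and
\[
m(x)=f(x)-\tfrac12\|x-u\|_2^2=H(x)+\langle u+\eta r,x\rangle-\tfrac12\|u\|_2^2 .
\]
The vector $\log u^+$ differs from $u+\eta\hat r$ by a constant in every entry, and $m-H$ is affine. These facts give the two identities below, to which we apply Pinsker's inequality:
\begin{align*}
m(u^+)-m(p)
&=\KL(p\|u^+)-\eta\langle\hat r-r,u^+-p\rangle\\
&\ge\tfrac12\|u^+-p\|_1^2-\zeta\|u^+-p\|_1\ge-\tfrac12\zeta^2,\\[4pt]
m(p)-\tfrac34m(u)-\tfrac14m(v)
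&=\tfrac34\KL(u\|p)+\tfrac14\KL(v\|p)\\
&\ge\tfrac38(d/4)^2+\tfrac18(3d/4)^2=\tfrac3{32}d^2 .
\end{align*}
The entries of $v-u$ sum to zero, so each has absolute value at most $d/2$, and $\|v-u\|_2^2\le d^2/2$. Hence $m(v)\ge f(u)-d^2/4$, while $m(u)=f(u)$. Adding the two estimates gives
\[
f(u^+)\ge m(u^+)\ge f(u)+\bigl(\tfrac3{32}-\tfrac1{16}\bigr)d^2-\tfrac12\zeta^2 .
\qedhere
\]
\end{proof}

\subsection{Convergence to stationarity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Phi_t=\Phi_\eta(\theta^{(t)})$, $a_t=\nabla\Phi_\eta(\theta^{(t)})$ and $D_t=D(\theta^{(t)},\mu^{(t)})$.

Fix $t$ and let $\nu$ be any maximizer of $F_\eta(\theta^{(t)},\cdot)$. The differentiable function $D(\cdot,\nu)$ is nonnegative and vanishes at $\theta^{(t)}$, so its gradient vanishes there. This is the usual envelope identity $a_t=\nabla_\theta F(\theta^{(t)},\nu)$. Since $F_\eta$ is a sum over layers, $\nu_l$ is optimal in each layer, and Lemma~\ref{lem:ascent} applies with $(u,v,r,\hat r)=(\mu_l^{(t)},\nu_l,R_l(\theta^{(t)}),\hat\ell_l^{(t)})$. By \ref{as:grad}, \ref{as:cross}, Cauchy--Schwarz, and then the lemma,
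\begin{align}
\|\Ex_t g^{(t)}-a_t\|_2^2
&\le2\ebias^2+2LL_{\theta\mu}^2\sum_l\|\mu_l^{(t)}-\nu_l\|_1^2\notag\\
&\le b_t+K\bigl(D_t-D(\theta^{(t)},\mu^{(t+1)})\bigr),\label{eq:charge}
\end{align}
where $b_t=2\ebias^2+32L_{\theta\mu}^2L^2\eta^2\xi_t^2$.

By \ref{as:lip}, every $F_\eta(\cdot,\mu)$ is $LL_R$-Lipschitz, and hence so is their maximum $\Phi_\eta$. Therefore
\begin{equation}\label{eq:drift}
D(\theta^{(t)},\mu^{(t+1)})\ge D_{t+1}-2LL_R\gamma_t\|g^{(t)}\|_2 .
\end{equation}

By \ref{as:smooth} and \ref{as:grad},
$\Ex_t\Phi_{t+1}\le\Phi_t-\gamma_t\langle a_t,\Ex_t g^{(t)}\rangle+\frac12L_\Phi M^2\gamma_t^2$.
Use $2\langle a,g\rangle\ge\|a\|_2^2-\|g-a\|_2^2$, insert \eqref{eq:charge} and \eqref{eq:drift}, and take expectations. Since $\Ex\|g^{(t)}\|_2\le M$ and $\gamma_tD_{t+1}\ge\gamma_{t+1}D_{t+1}$, we obtain
\[
\gamma_t\,\Ex\|a_t\|_2^2
\le\Ex[V_t-V_{t+1}]+\gamma_t\,\Ex b_t+\bigl(L_\Phi M^2+2KLL_RM\bigr)\gamma_t^2,
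\]
where $V_t=2(\Phi_t-\Phi_{\eta,\inf})+K\gamma_tD_t\ge0$. Sum over $t\le T$; the first term telescopes to at most $\Ex V_1=\gamma_0C_0$. Dividing by $\sum_{t\le T}\gamma_t\ge\gamma_0\sqrt T$ and using $\sum_{t\le T}\gamma_t^2\le\gamma_0^2(1+\log T)$ gives~\eqref{eq:main}.
\end{proof}

\section{Two Details of the Setting}\label{app:variants}

The proof of Theorem~\ref{thm:main} is complete. Here we check two points that the original analysis leaves implicit, assuming \ref{as:bounded} as well.

\textbf{Population losses passed through the EMA.}
Suppose $\ell_l^{(t)}=R_l(\theta^{(t)})$. Then
\[
\hat\ell_l^{(t+1)}-R_l(\theta^{(t+1)})=\beta\bigl(\hat\ell_l^{(t)}-R_l(\theta^{(t+1)})\bigr),
\]
so \ref{as:lip} gives $\xi_{t+1}\le\beta\xi_t+L_R\gamma_t\|g^{(t)}\|_2$. By convexity of the square, $\Ex\xi_{t+1}^2\le\beta\,\Ex\xi_t^2+L_R^2M^2\gamma_t^2/(1-\beta)$. As $\xi_1\le G$, the sum $S=\sum_{t\le T}\Ex\xi_t^2$ satisfies
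\[
(1-\beta)S\le G^2+\frac{L_R^2M^2\gamma_0^2(1+\log T)}{1-\beta}.
\]
Thus $\eema^2\le S/\sqrt T=\widetilde{\mathcal O}(T^{-1/2})$. With $\ebias=0$, the whole right side of~\eqref{eq:main} is $\widetilde{\mathcal O}(T^{-1/2})$.

\textbf{Order of the updates.}
The theorem of \citet{teng2026} is stated for~\eqref{eq:updates}, while their pseudocode computes $\mu^{(t+1)}$ from $\hat\ell^{(t+1)}$. Lemma~\ref{lem:ascent} allows any $\hat r$, so under \ref{as:bounded}--\ref{as:ema} our proof also covers that order, with $\xi_t$ replaced by $\xi_t'=\xi_{t+1}+L_R\gamma_t\|g^{(t)}\|_2$. Since $\gamma_t\le\sqrt2\,\gamma_{t+1}$ and $\xi_{T+1}\le G$,
\[
\sum_{t\le T}\gamma_t\,\Ex(\xi_t')^2
\le2\sqrt2\sum_{t\le T}\gamma_t\,\Ex\xi_t^2+2\gamma_0G^2+2L_R^2M^2\sum_{t\ge1}\gamma_t^3 .
\]
The last series converges, so~\eqref{eq:main} holds with a larger $C_0$ and with $32$ replaced by $64\sqrt2$.

\end{document}
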